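\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Lat}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\hth}{\hat\theta}
\newcommand{\hT}{\widehat T}
\newcommand{\hl}{\hat\lambda}
\newcommand{\Kb}{\overline K}
\newcommand{\eps}{\varepsilon}

\title{Oracle Inequalities for Cross-Validated Dyadic CART and Optimal Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove non-asymptotic risk bounds for penalized least squares trees on a lattice, when the penalty is chosen by ordinary $V$-fold cross-validation and the tree is then refitted on all the data. The candidate penalties may be arbitrarily small or large. On a geometric grid of penalties with a random offset, refitted Dyadic CART attains the best out-of-fold loss within a constant factor, in probability. For bounded signals it therefore satisfies the bound known for the theoretically tuned estimator. The same holds for trees with arbitrary split points, up to a polylogarithmic factor.\\
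We also show that on a fixed grid the refit can lose a polynomial factor, even though every fold recovers the true partition. Refitting with a slightly smaller penalty removes this failure on every grid.
\end{abstract}

\noindent{\it Keywords}: Cross-validation, Dyadic CART, Optimal decision trees, Oracle inequalities.\\
{\it MSC 2020 classification}: 62G08, 62G05, 68Q32.

\section{Introduction}

Dyadic CART, introduced by Donoho \cite{Don97}, estimates a regression function by minimizing
\begin{equation}\label{eq:crit}
\text{residual sum of squares}\ +\ \lambda\times\text{number of leaves}
\end{equation}
over all decision trees that cut their cells in half. Allowing arbitrary split points gives the Optimal Regression Tree (ORT) of Chatterjee and Goswami \cite{CG21}. Both use the cost-complexity criterion of Breiman {\it et al.} \cite{BFOS84}, but minimize it exactly instead of growing a tree greedily. Exact minimization is also used in classification \cite{BSRM07,BD17}.

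The known risk bounds require $\lambda$ to exceed a threshold that depends on the unknown noise \cite{Don97,CG21}. In practice, one splits the data into $V$ folds, selects the value $\hl$ with the smallest total validation error, and minimizes \eqref{eq:crit} again on all the data with $\lambda=\hl$. The present paper studies this refitted estimator.

General results on cross-validation concern the estimators trained without one fold, or their average \cite{VDL06,LM12}. They reach the refit only under additional assumptions such as stability \cite{LM12}, and minimizers of \eqref{eq:crit} are discontinuous in the data. For pruned CART, Gey and N\'ed\'elec \cite{GN05} and Gey \cite{Gey12} analyze selection by a test sample, which involves no refit. Chetverikov {\it et al.} \cite{CLC21} do treat the refit for the Lasso, using the convexity of its criterion.

The closest work is that of Chaudhuri and Chatterjee \cite{CC23}. Building on \cite{CJ15}, they design a different procedure: they tune each fold separately, glue the predictions together, and select the full-sample fit closest to the result. For Dyadic CART, this recovers the tuned bound up to logarithmic factors. They leave the analysis of traditional cross-validation open \cite[Section 2.3]{CC23}.

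We give this analysis for Dyadic CART and for ORT, with the penalty normalized per observation as in \cite{BFOS84}. The refit never overfits, whatever the grid of penalties. It can underfit, but only if $\hl$ falls in one narrow window. A randomly shifted grid is unlikely to meet this window, and an oracle inequality follows. An example shows that the window can exist.

The proof does not compare the refitted partition with the fold partitions, and does not show that $\hl$ exceeds the theoretical threshold. It rests on two {\it lower} bounds that are linear in the number of leaves. First, the leaves of a fold tree produce validation error in proportion to their number. Second, the leaves of the refitted tree produce a proportional gap between validation error and training error.

Section \ref{sec:frame} describes the estimators, and Section \ref{sec:not} gives the notations and assumptions. The results are in Section \ref{sec:risk}: Theorem \ref{th:main} covers the whole procedure, Propositions \ref{pr:fold}--\ref{pr:loss} cover its steps, and Theorem \ref{th:ex} gives the example. Section \ref{sec:ccl} lists what remains open. Section \ref{sec:proofs} contains the proofs.

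\section{Regression with Optimal Trees}\label{sec:frame}

\subsection{Regression on a lattice}

Let $\Lat=\{1,\dots,n\}^d$, where $n\geq2$ is a power of two, and let $N=n^d$. We observe
$$y_i=\theta^*_i+\sigma\xi_i,\qquad i\in\Lat,$$
where $\theta^*\in\R^{\Lat}$ and $\sigma>0$ are unknown and the $\xi_i$ are independent. For $S\subset\Lat$ we write $\|u\|_S^2=\sum_{i\in S}u_i^2$, and $\bar u_S$ for the mean of $u$ on $S$. The subscript of the norm is omitted when $S=\Lat$.

\subsection{Tree estimators}

A {\it box} is a nonempty product of integer intervals. A {\it tree} is obtained from $\Lat$ by repeatedly splitting a box into two boxes along one coordinate. It is {\it dyadic} if every split produces equal halves. We also write $T$ for the set of leaves of a tree $T$, and $|T|$ for their number.

Let $\F_T$ be the space of vectors that are constant on each leaf, $P_T$ the orthogonal projection on $\F_T$, and $\RSS(T)=\|y-P_Ty\|^2$. For $\lambda>0$, define
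$$\hT^\lambda\in\operatorname*{argmin}_T\ \{\RSS(T)+\lambda|T|\},\qquad \hth^\lambda=P_{\hT^\lambda}y.$$
The minimum is over dyadic trees for Dyadic CART, and over all trees for ORT. The usual benchmark is
$$\Rc(\lambda)=\min_T\ \{\|\theta^*-P_T\theta^*\|^2+\lambda|T|\}.$$
For Gaussian noise and $\lambda$ a large enough multiple of $\sigma^2\log N$, the risk of $\hth^\lambda$ is of order at most $\Rc(\sigma^2\log N)$ \cite[Theorem 2.1]{CG21}.

\subsection{The cross-validation algorithm}

Fix $V\geq2$ and put $p=1-1/V$. Each point of $\Lat$ is assigned to one of the folds $I_1,\dots,I_V$, uniformly and independently of everything else. Let $J_v=\Lat\setminus I_v$, and let $\Lambda\subset(0,\infty)$ be a finite grid.
\begin{enumerate}
\item For each $v$ and each $\lambda\in\Lambda$, compute a minimizer $(\hT_v^\lambda,\hth_v^\lambda)$ of
\begin{equation}\label{eq:fold}
p^{-1}\|y-\theta\|_{J_v}^2+\lambda|T|,\qquad\theta\in\F_T.
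\end{equation}
\item Choose $\hl\in\Lambda$ minimizing $\CV(\lambda)=\sum_v\|y-\hth_v^\lambda\|_{I_v}^2$.
\item Return $\hth^{\hl}$.
\end{enumerate}
The factor $p^{-1}$ puts the training errors of the folds and of the full sample on the same scale. A leaf with no point in $J_v$ may receive any value of modulus at most $\max_{i\in J_v}|y_i|$ (zero if $J_v$ is empty). These choices and all ties are resolved by arbitrary measurable rules. The rules may use $\lambda$, the folds and $(y_i)_{i\in J_v}$ in \eqref{eq:fold}, and $\lambda$ and $y$ for the full-sample tree.

\section{Notations and Assumptions}\label{sec:not}

\subsection{Notations}

The {\it out-of-fold loss} and its best value on the grid are
$$\Ec(\lambda)=\sum_{v=1}^V\|\hth_v^\lambda-\theta^*\|_{I_v}^2,\qquad\Ec^*=\min_{\lambda\in\Lambda}\Ec(\lambda).$$
The mean training error and the mean size of the fold trees are
$$\TR(\lambda)=\frac1{V-1}\sum_{v=1}^V\|y-\hth_v^\lambda\|_{J_v}^2,\qquad\Kb(\lambda)=\frac1V\sum_{v=1}^V|\hT_v^\lambda|.$$
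The {\it gap} of a tree is its full-sample criterion minus the mean of the minima in \eqref{eq:fold}:
$$G_\lambda(T)=\RSS(T)+\lambda|T|-\TR(\lambda)-\lambda\Kb(\lambda).$$

\subsection{Assumptions}

We consider two settings.
\begin{description}
\item[(D)] The trees are dyadic. Each $\xi_i$ satisfies $\E e^{s\xi_i}\leq e^{s^2/2}$ for all $s\in\R$ and has a density bounded by $D$. We put $\kappa=\log(8d)$.
\item[(O)] All trees are allowed and the $\xi_i$ are standard Gaussian. We put $\kappa=\log(8dn)$ and $D=1$.
\end{description}
Setting (D) includes Gaussian noise, and the $\xi_i$ need not have the same law. There are at most $4^{k-1}$ binary tree shapes with $k$ leaves, and at most $d$ (respectively $dn$) splits at each node. In both settings, therefore,
\begin{equation}\label{eq:kraft}
\sum_Te^{-\kappa|T|}\leq1.
\end{equation}
The letters $C$ and $c$ denote positive constants that depend only on $d$, $V$ and $D$. They may change from line to line.

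\section{Risk Bounds}\label{sec:risk}

We state the result on the whole procedure first, and then the results on its steps.

\begin{theorem}\label{th:main}
Let $\delta\in(0,1)$, $x=\log(e|\Lambda|/\delta)$ and $\ell=\log N+x$. For a large enough $C$, put $\Gamma=C$ and $\eps_0=1/C$ in setting {\rm(D)}, and $\Gamma=C\ell^{63}$ and $\eps_0=1/(C\ell^2)$ in setting {\rm(O)}. The following hold for every $\theta^*$.

\smallskip\noindent$(i)$ For any grid, with probability at least $1-\delta$,
$$\sigma^2|\hT^{\hl}|\leq\Gamma(\Ec^*+\sigma^2x)\quad\text{and}\quad\|\hth^{\hl}-\theta^*\|^2\leq\Gamma\Big(1+\frac{\hl}{\sigma^2}\Big)(\Ec^*+\sigma^2x).$$

\noindent$(ii)$ Let $\Lambda=\{\lambda_02^{j+U}:0\leq j\leq j_0\}$, where $U$ is uniform on $[0,1]$ and independent of the data and the folds. For every $R\geq0$,
$$\Pb\Big(\|\hth^{\hl}-\theta^*\|^2>\frac\Gamma\delta(R+\sigma^2x)\Big)\leq\delta+\Pb(\Ec^*>R).$$

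\noindent$(iii)$ For any grid and any $\eps\in(0,\eps_0]$, with probability at least $1-\delta$,
$$\|\hth^{(1-\eps)\hl}-\theta^*\|^2\leq\frac\Gamma\eps(\Ec^*+\sigma^2x).$$
\end{theorem}

To compare with $\Rc$, let $M\geq\sigma$ be any number such that
\begin{equation}\label{eq:M}
\Pb(\|\theta^*\|_\infty+\sigma\|\xi\|_\infty>M)\leq\delta/2.
\end{equation}
One may always take $M=\|\theta^*\|_\infty+\sigma\sqrt{2\log(4N/\delta)}$. The algorithm does not use $M$.

\begin{corollary}\label{cor}
For the grid of Theorem \ref{th:main}$(ii)$, suppose that $\lambda_0\leq64\kappa M^2\leq\lambda_02^{j_0}$. Then, with probability at least $1-2\delta$,
$$\|\hth^{\hl}-\theta^*\|^2\leq\frac{C\Gamma}\delta\Big(\Rc(\kappa M^2)+M^2\log\frac e\delta+\sigma^2\log|\Lambda|\Big).$$
The estimator of Theorem \ref{th:main}$(iii)$ satisfies the same bound, with $C\Gamma/\eps$ in place of $C\Gamma/\delta$, on any grid that meets $[64\kappa M^2,128\kappa M^2]$.
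\end{corollary}

\paragraph{Comparison with the tuned estimator} For Dyadic CART with $|\Lambda|\leq N$, Corollary \ref{cor} gives
$$\|\hth^{\hl}-\theta^*\|^2=O_{\Pb}\Big(\Rc\big(\|\theta^*\|_\infty^2+\sigma^2\log N\big)\Big).$$
When $\|\theta^*\|_\infty^2=O(\sigma^2\log N)$, this is the bound of \cite{CG21} with no additional logarithm. The adaptive rates that follow from that bound thus hold, in probability, after cross-validation. For bounded noise, $M$ contains no logarithm at all.

\paragraph{Role of the grid} The grid enters Theorem \ref{th:main} only through $\Ec^*$ and $\log|\Lambda|$, and through $\hl$ in $(i)$. It may run from penalties at which the tree interpolates to penalties at which the tree is reduced to its root. The random offset in $(ii)$ changes none of the three steps of the algorithm.

\paragraph{Folds of equal size} If $V$ divides $N$, the folds have equal sizes with probability at least $(N+1)^{-V}$. Conditioning on this event in the proof shows that Theorem \ref{th:main} also holds for a uniform partition into equal folds, with $x$ increased by $V\log(N+1)$.

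\paragraph{Constants} We have not optimized the constants or the exponent $63$. The bounds describe rates and are not meant for numerical use.

\medskip
In Propositions \ref{pr:fold} and \ref{pr:gap}, $x\geq1$ is arbitrary and $\ell=\log N+x$.

\subsection{Size of the fold trees}

A fold tree could conceivably fit the noise on many small leaves that contain no validation point. The first result shows that such overfitting is always accompanied by validation error.

\begin{proposition}\label{pr:fold}
With probability at least $1-C|\Lambda|e^{-x}$, for all $\lambda\in\Lambda$,
$$\sigma^2\Kb(\lambda)\leq\Gamma_1\big(\Ec(\lambda)+\sigma^2x\big),$$
where $\Gamma_1=C$ in setting {\rm(D)} and $\Gamma_1=C\ell^{60}$ in setting {\rm(O)}.
\end{proposition}

\subsection{Size of the refitted tree}

The full-sample criterion is the mean of the fold criteria. We shall see that this forces
$$0\leq G_\lambda(\hT^\lambda)\leq\big(\CV(\lambda)-\TR(\lambda)\big)/V.$$
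The next result turns this into a bound on the size of the refitted tree.

\begin{proposition}\label{pr:gap}
Fix $\eps\in[0,1)$. With probability at least $1-C|\Lambda|e^{-x}$, for all $\lambda\in\Lambda$, the tree $T=\hT^{(1-\eps)\lambda}$ satisfies
$$|T|\leq\Gamma_2\Big(\frac{G_\lambda(T)}{\min(\lambda,\sigma^2)}+x\Big),$$
where $\Gamma_2=C$ in setting {\rm(D)} and $\Gamma_2=C\ell$ in setting {\rm(O)}.
\end{proposition}

\subsection{Loss of the fold estimators}

\begin{proposition}\label{pr:loss}
Let $M\geq\sigma$ satisfy \eqref{eq:M}. With probability at least $1-\delta$, for all $\lambda\geq64\kappa M^2$,
$$\Ec(\lambda)\leq C\big(\Rc(\lambda)+M^2\log(e/\delta)\big).$$
\end{proposition}

\subsection{Failure on a fixed grid}

\begin{theorem}\label{th:ex}
Consider Dyadic CART with $d=2$, standard Gaussian noise, $\sigma=1$ and $V$ fixed. Let $\Lambda$ consist of the powers of two in $[C_1\log N,N^2]$, where $C_1$ is a large enough constant. Let $\lambda_n$ be the largest power of two not exceeding $n^{1/3}$.

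For large $n$ there is a signal $\theta^*$ with $\|\theta^*\|_\infty\leq1$, constant on the leaves of a dyadic tree $T_f$ with $\sqrt N$ leaves, such that the following hold with probability tending to one.
\begin{itemize}
\item Every fold selects the partition $T_f$ at $\lambda_n$, and $\Ec^*\leq C\sqrt N$.
\item The largest minimizer of $\CV$ on $\Lambda$ is $\lambda_n$.
\item $\|\hth^{\lambda_n}-\theta^*\|^2\geq c\lambda_n\sqrt N$, which is of order $N^{2/3}$.
\end{itemize}
\end{theorem}

Thus, when ties are resolved in favor of the larger penalty, the factor $1+\hl/\sigma^2$ in Theorem \ref{th:main}$(i)$ is attained. Here $\Rc(\kappa M^2)=O(\sqrt N\log N)$, so the random offset cannot be removed from the first statement of Corollary \ref{cor}.

\section{Concluding Remarks}\label{sec:ccl}

Ordinary cross-validation followed by a refit satisfies an oracle inequality for exactly minimized trees, provided that the grid is in general position. The only way it can fail is by underfitting, just beyond a penalty at which the full-sample fit deteriorates abruptly.

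Three questions are not settled here.
\begin{itemize}
\item We do not know whether $\Gamma$ can be taken constant for ORT.
\item The fold estimators of \cite{CC23} omit the factor $p^{-1}$ in \eqref{eq:fold}. Using them in the algorithm amounts to taking $\eps=1/V$ in Theorem \ref{th:main}$(iii)$, a value that our $\eps_0$ does not reach.
\item Our proofs use the lattice and exact minimization. They do not cover random designs or greedily grown trees.
\end{itemize}

\section{Proofs}\label{sec:proofs}

After dividing $y$ by $\sigma$ and the penalties by $\sigma^2$, we may assume that $\sigma=1$. Throughout, $x\geq1$.

\subsection{Preliminary bounds}

The first lemma is standard. Part (a) combines a Cauchy--Schwarz bound on each tree with weights proportional to the number of leaves, as in \cite{BM01,GN05,Gey12}.

\begin{lemma}\label{le:noise}
{\rm(a)} With probability at least $1-(V+1)e^{-x}$, for all $S\in\{\Lat,J_1,\dots,J_V\}$, all $T$ and all $\theta\in\F_T$,
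$$\Big|\|y-\theta\|_S^2-\|\xi\|_S^2-\|\theta-\theta^*\|_S^2\Big|\leq\tfrac12\|\theta-\theta^*\|_S^2+16(\kappa|T|+x).$$
{\rm(b)} With probability at least $1-2V|\Lambda|e^{-x}$, for all $\lambda\in\Lambda$,
$$\big|\CV(\lambda)-\|\xi\|^2-\Ec(\lambda)\big|\leq\tfrac12\Ec(\lambda)+4Vx.$$
{\rm(c)} With probability at least $1-e^{-x}$, $\|\xi\|^2\geq c_0(N-x)$, where $c_0=1/(\pi e^2D^2)$.
\end{lemma}

\begin{proof}
(a) Condition on the folds. Let $P$ be the projection on the restriction to $S$ of $\F_T+\R\theta^*$, and let $Z$ be an independent standard Gaussian vector. Then
$$\E e^{\|P\xi\|^2/4}=\E e^{\langle PZ,\xi\rangle/\sqrt2}\leq\E e^{\|PZ\|^2/4}\leq2^{(|T|+1)/2}.$$
By \eqref{eq:kraft}, $\|P\xi\|^2\leq8(\kappa|T|+x)$ for all $T$, except with probability $e^{-x}$. The left side in (a) equals $2|\langle\xi,\theta-\theta^*\rangle_S|$, which is at most $\frac12\|\theta-\theta^*\|_S^2+2\|P\xi\|^2$.

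(b) Given the folds, $\Delta=\hth_v^\lambda-\theta^*$ is independent of the noise on $I_v$. Hence $\E\exp(\pm\frac12\langle\xi,\Delta\rangle_{I_v}-\frac18\|\Delta\|_{I_v}^2)\leq1$. Apply Markov's inequality and sum over $v$.

(c) Use $\E e^{-\xi_i^2/c_0}\leq D\sqrt{\pi c_0}=e^{-1}$ and Markov's inequality.
\end{proof}

Call a box $A$ {\it $v$-mixed} if it meets both $I_v$ and $J_v$. For such a box, put
$$\alpha_v(A)=|A\cap I_v|\,(\bar y_{A\cap J_v}-\bar\theta^*_{A\cap I_v})^2,\qquad\beta_v(A)=|A\cap J_v|\,(\bar y_{A\cap J_v}-\bar y_A)^2.$$
If $A$ is a leaf of $\hT_v^\lambda$, it contributes at least $\alpha_v(A)$ to $\Ec(\lambda)$.

Given the folds, each of these two quantities has the form $(a_0+\sum_{i\in A}a_i\xi_i)^2$ with $\sum_{i\in A}a_i^2\geq|A\cap I_v|/|A|$. By \cite[Theorem 1.2]{RV15}, if independent variables have densities bounded by $D$, then any linear combination with a unit coefficient vector has density bounded by $\sqrt2D$. Therefore
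\begin{equation}\label{eq:ball}
\Pb\big(\min(\alpha_v(A),\beta_v(A))<\eta\ \big|\ \text{folds}\big)\leq6D\sqrt{\eta|A|/|A\cap I_v|}.
\end{equation}
Call a set $S$ {\it balanced} if $|S\cap I_v|\geq|S|/(2V)$ for all $v$. By Chernoff's bound,
\begin{equation}\label{eq:bal}
\Pb(S\text{ is not balanced})\leq Ve^{-|S|/(8V)}.
\end{equation}

The next lemma is deterministic. The averaging of fold criteria in (a) and (b) is also used for the Lasso in \cite{CLC21}. Part (c) takes the place of strong convexity.

\begin{lemma}\label{le:avg}
Let $\lambda,\mu>0$ and let $T$ be a tree.

\noindent{\rm(a)} $G_\lambda(T)\geq0$.

\noindent{\rm(b)} $\RSS(\hT^\mu)+\mu|\hT^\mu|\leq(1-p)\CV(\lambda)+p\TR(\lambda)+\mu\Kb(\lambda)$. Moreover, $\TR(\lambda)\leq\CV(\lambda)$.

\noindent{\rm(c)} Suppose that $r$ leaves of $T$ are marked, and that each marked leaf $A$ has one of two types:
\begin{itemize}
\item[1.] for some $v$, $A$ is $v$-mixed and $\beta_v(A)\geq\eta$;
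\item[2.] for some $v$, $A\subset I_v$.
\end{itemize}
In setting {\rm(D)}, assume that the sibling of each marked leaf of type 2 is an unmarked leaf. In setting {\rm(O)}, assume that some leaf is unmarked. Then $G_\lambda(T)\geq r\min(\eta,\lambda)/V$.
\end{lemma}

\begin{proof}
Each point lies in $V-1$ training sets. The mean over $v$ of \eqref{eq:fold} at $(T,P_Ty)$ is thus $\RSS(T)+\lambda|T|$, which proves (a).

For (b), compare $\hT^\mu$ with each $(\hT_v^\lambda,\hth_v^\lambda)$ in the full-sample criterion and average over $v$. Taking $\mu=\lambda$ and using (a) gives $\TR(\lambda)\leq\CV(\lambda)$.

For (c), we improve the competitor $(T,P_Ty)$ in the fold $v$ attached to each marked leaf $A$. For type 1, replace the value on $A$ by $\bar y_{A\cap J_v}$. This lowers \eqref{eq:fold} by $\beta_v(A)/p\geq\eta$. For type 2, delete $A$ and the split of its parent, and apply the splits of the sibling subtree to the whole parent. In setting (D) this merges two sibling leaves, so the tree remains dyadic. Every remaining leaf keeps its training points and its value, so \eqref{eq:fold} decreases by $\lambda$. These operations can be performed successively, and their effects add up.
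\end{proof}

Put $H_v=\|\hth_v^\lambda-\theta^*\|_{J_v}^2$. On the events of Lemma \ref{le:noise}, the two lemmas give, for all $\lambda\in\Lambda$,
\begin{equation}\label{eq:chain}
\begin{split}
\frac1{2V}\sum_vH_v-C\big(\kappa\Kb(\lambda)+x\big)&\leq\TR(\lambda)-\|\xi\|^2\\
&\leq\CV(\lambda)-\|\xi\|^2\leq\tfrac32\Ec(\lambda)+4Vx.
\end{split}
\end{equation}

\subsection{Proof of Propositions \ref{pr:fold} and \ref{pr:gap} in setting (D)}

Let $b\geq2V$ be a power of two and let $\eta>0$. Two lattice points are {\it neighbors} if they are at Euclidean distance one. Call a box $A$ with $|A|\geq b$ {\it good} if it is balanced and, for every $v$,
\begin{itemize}
\item some point of $A\cap J_v$ has all its neighbors within $A$ in $I_v$;
\item $\min(\alpha_v(A'),\beta_v(A'))\geq\eta$ for $A'=A$ and, when $|A|=b$, for every $v$-mixed box $A'\subset A$.
\end{itemize}
The box $A$ contains at least $|A|/3^d$ points with disjoint closed neighborhoods, and it has at most $|A|^2$ sub-boxes. By \eqref{eq:ball} and \eqref{eq:bal}, it fails to be good with probability at most
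$$Ve^{-b/(8V)}+V(1-pV^{-2d})^{b/3^d}+6DVb^2\sqrt{\eta b}.$$
Choose first $b$ and then $\eta$, depending only on $d$, $V$ and $D$, so that this is at most $q=e^{-2\kappa}/4$. If $N<b$, both propositions are trivial. Assume therefore that $N\geq b$.

Goodness is independent over disjoint boxes. Consider a dyadic tree with $k$ leaves, all of size at least $b$. The probability that at least $k/2+x$ of them are not good is at most $2^kq^{k/2+x}\leq e^{-\kappa k-x}$. By \eqref{eq:kraft}, with probability at least $1-e^{-x}$ this happens for no such tree. We work on this event.

The {\it skeleton} of a dyadic tree $T$ is obtained by removing all nodes of size less than $b$. It has at least $|T|/b$ leaves. Each of them is either a leaf of $T$ or an internal node of $T$ of size $b$. Hence
\begin{equation}\label{eq:skel}
\text{the skeleton of any dyadic $T$ has at least $|T|/(2b)-x$ good leaves.}
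\end{equation}

\paragraph{Proposition \ref{pr:fold}} Let $A$ be a good leaf of the skeleton of $T=\hT_v^\lambda$. If $A$ is a leaf of $T$, it contributes at least $\eta$ to $\Ec(\lambda)$.

Otherwise, take $i\in A\cap J_v$ whose neighbors in $A$ all lie in $I_v$, and let $A'$ be the leaf of $T$ containing $i$. If $A'=\{i\}$, its sibling is a single point of $I_v$. Merging the two would lower \eqref{eq:fold}, which is impossible. So $A'$ contains a neighbor of $i$. It is then $v$-mixed and contributes at least $\eta$.

By \eqref{eq:skel}, $|\hT_v^\lambda|\leq2b(\Ec(\lambda)/\eta+x)$ for every $v$.

\paragraph{Proposition \ref{pr:gap}} Let $T$ be any dyadic tree. We mark one leaf of $T$ in each good leaf $A$ of its skeleton. If $A$ is a leaf of $T$, mark it; it has type 1. Otherwise $A$ contains two sibling leaves of $T$, and we mark one of them. It has type 2 if it lies in a single fold, and type 1 if not. Lemma \ref{le:avg}(c) and \eqref{eq:skel} give
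$$|T|\leq2b\Big(\frac{VG_\lambda(T)}{\min(\eta,\lambda)}+x\Big).\eqno\qed$$

\subsection{Proof of Propositions \ref{pr:fold} and \ref{pr:gap} in setting (O)}

Now $\kappa$ is of order $\log N$, and the union bound above is too costly. We group the leaves instead. A {\it frame} is a set $A\setminus A'$, where $A$ is a box and the {\it hole} $A'$ is a proper sub-box or is empty. There are at most $N^4$ frames. The following is a standard way of partitioning a binary tree.

\begin{lemma}\label{le:frames}
Let $L\geq2$. A tree with $K\geq L$ leaves contains at least $K/(4L)$ disjoint frames, each a union of between $L$ and $2L$ leaves. Each frame is a node, or a node minus one of its descendants.
\end{lemma}

\begin{proof}
Call a node heavy if it contains at least $L$ leaves. Let $r_0$ be the number of heavy nodes with no heavy child. Each of these is a frame of the required kind.

The nodes with exactly one heavy child form at most $2r_0-1$ maximal chains. Go down each chain, collect the other children, and close a frame whenever at least $L$ leaves have been collected. This gives $r_1$ further frames, each with fewer than $2L$ leaves. Fewer than $L$ leaves remain on each chain. Hence $K\leq2L(r_0+r_1)+2Lr_0\leq4L(r_0+r_1)$.
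\end{proof}

In this subsection we replace $\ell$ by $\lceil C_0(\log N+x)\rceil$, where $C_0$ is a large constant. The constants $C$ and $c$ below do not depend on $C_0$.

A {\it slice} is a set $\{i\in A:\theta_i^*\in W\}$, where $A$ is a box and $W\subset\R$ is an interval. There are at most $N^4$ nonempty slices. By \eqref{eq:bal}, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:allbal}
\text{all frames and slices with at least $\ell$ points are balanced.}
\end{equation}

\subsubsection*{Proof of Proposition \ref{pr:gap}}

A partition of a frame $F$ into boxes is determined by the lattice edges that lie inside the boxes. There are thus at most $2^{d|F|}$ such partitions. If no box is a singleton, the residual sum of squares $Q$ of the partition is a noncentral chi-square variable with at least $|F|/2$ degrees of freedom. Hence
$$\Pb(Q\leq\eta|F|)\leq e^{|F|}\,\E e^{-Q/\eta}\leq(e\eta^{1/4})^{|F|}.$$
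Take $\eta=(2^de^2)^{-4}$. Except with probability $N^4e^{-\ell}\leq e^{-x}$, we have $Q>\eta|F|$ for all these partitions of all frames with $|F|\geq\ell$.

Condition on a value of $y$ in this event. The tree $T=\hT^{(1-\eps)\lambda}$ is then fixed, and the folds keep their law. We may assume that $|T|\geq\ell$. Lemma \ref{le:frames} gives $r\geq|T|/(4\ell)$ frames with at least $\ell$ leaves each. Put $u=y-P_Ty$. Each frame contains a singleton leaf or a leaf $A$ with $\|u\|_A^2\geq\eta|A|$. Select one such leaf per frame.

A singleton always has type 2. For another selected leaf $A$, consider
$$Z=\sum_{i\in A\cap J_1}u_i=\sum_{i\in A}(\mathbf 1_{i\in J_1}-p)u_i.$$
We have $\E Z^2=p(1-p)\|u\|_A^2$ and $\E Z^4\leq C(\E Z^2)^2$. By the Paley--Zygmund inequality, $Z^2\geq\frac12p(1-p)\eta|A|$ with probability at least $c$. In that case $A$ is $1$-mixed and $\beta_1(A)\geq Z^2/|A|\geq\frac12p(1-p)\eta$.

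Mark the selected singletons and the selected leaves for which this event occurs. The events are independent, so the number $r'$ of marked leaves satisfies $\E e^{-r'}\leq e^{-cr}$. Thus $r\leq C(r'+x)$ except with probability $e^{-x}$. Lemma \ref{le:avg}(c) and a union bound over $\Lambda$ finish the proof.\qed

\subsubsection*{Proof of Proposition \ref{pr:fold}}

Fix $v$, $\lambda$ and folds satisfying \eqref{eq:allbal}. Write $I=I_v$, $J=J_v$, $T=\hT_v^\lambda$, $K=|T|$ and
$$\Delta=\hth_v^\lambda-\theta^*,\qquad E=\|\Delta\|_I^2,\qquad H=\|\Delta\|_J^2.$$
Let $b$ be a power of two in $[\ell^{10},2\ell^{10}]$. A box is {\it large} if it has at least $2^db$ points, and {\it small} otherwise. Let $K_+$ be the number of large leaves of $T$.

\paragraph{Step 1: small leaves} Put $L=4\ell(\ell+1)$. Consider a frame with at most $2^{d+1}Lb$ points, together with $\ell$ disjoint small $v$-mixed boxes inside it. There are at most $N^4(2^{d+1}Lb)^{2\ell}$ such configurations. By \eqref{eq:ball} and independence, all $\ell$ boxes have $\alpha_v<\eta$ with probability at most $(C\eta b)^{\ell/2}$. Take $\eta=c\ell^{-58}$. Except with probability $N^4e^{-\ell}\leq e^{-x}$, every configuration then contains a box with $\alpha_v\geq\eta$.

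Suppose that $K\geq L$. Every leaf of $T$ meets $J$, since otherwise it could be deleted as in Lemma \ref{le:avg}. Apply Lemma \ref{le:frames} with $L$, and let $F$ be one of the resulting frames that has no large leaf. Regard $F$ as a tree in which the hole, if any, is one more leaf, and apply Lemma \ref{le:frames} with $\ell$. This gives at least $\ell+1$ disjoint frames, of which at most one contains the hole. Each of the others meets $I$ by \eqref{eq:allbal}. So $F$ contains $\ell$ small $v$-mixed leaves, and contributes at least $\eta$ to $E$.

At most $K_+$ of the frames contain a large leaf. Including the case $K<L$, we obtain
\begin{equation}\label{eq:small}
K\leq C\ell^2(K_++\ell^{58}E+1).
\end{equation}

\paragraph{Step 2: a change of variables} Let $P_T^J$ be the projection of $\R^J$ on the vectors that are constant on the leaves of $T$. Let $\Pi$ be a fixed symmetric matrix on $\R^J$ with eigenvalues in $[0,1]$, and let $\tau\in(0,1]$. We claim that, with probability at least $1-e^{-x}$,
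\begin{equation}\label{eq:stein}
\tr(\Pi P_T^J)\leq2\langle\Pi\xi,\Delta\rangle_J+\tau H+2x/\tau.
\end{equation}
This is a one-sided, high-probability form of Stein's formula \cite{Ste81}, which \cite{CLC21} uses to bound the sparsity of the Lasso. We prove it by the classical change of variables for monotone shifts of a Gaussian measure (see \cite{UZ00}).

Regard the restriction of $\Delta$ to $J$ as a function of $\xi\in\R^J$. Adding the optimality inequalities for \eqref{eq:fold} at two points $\xi$ and $\xi'$ gives $\langle\xi-\xi',u\rangle\geq0$, where $u=\Delta(\xi)-\Delta(\xi')$.

It follows that $\Psi(\xi)=\xi+\tau\Pi\Delta(\xi)$ is injective. Indeed, $\Psi(\xi)=\Psi(\xi')$ means that $\xi-\xi'=-\tau\Pi u$. Then $\langle\Pi u,u\rangle\leq0$, so $\Pi u=0$ and $\xi=\xi'$.

On the set where a given tree $T$ is selected, $\Psi$ is affine with linear part $\mathrm{Id}+\tau\Pi P_T^J$. The eigenvalues of $\Pi P_T^J$ lie in $[0,1]$, so the determinant is at least $\exp(\frac\tau2\tr(\Pi P_T^J))$. The images of these finitely many sets are disjoint, and their Gaussian measures sum to at most one. Changing variables on each set gives
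$$\E\exp\Big(\frac\tau2\tr(\Pi P_T^J)-\tau\langle\Pi\xi,\Delta\rangle_J-\frac{\tau^2}2\|\Pi\Delta\|_J^2\Big)\leq1.$$
Markov's inequality yields \eqref{eq:stein}.

\paragraph{Step 3: large leaves} If $N<2^db$, then $K_+=0$ and this step is not needed. Otherwise, consider the tilings of $\Lat$ by translates of a box with $b$ points whose sides are powers of two, aligned on the regular grid. There are at most $(1+\log_2b)^d\leq C\ell$ of them. For each tiling, take the projection of $\R^J$ that averages within tiles. Let $\Pi$ be the mean of these projections.

For a large leaf $A$, some tiling has no side longer than the corresponding side of $A$. The tiles meeting $A$ then cover at most $3^d|A|$ points. So the projection of the unit vector $\mathbf 1_{A\cap J}/\sqrt{|A\cap J|}$ has squared norm at least $|A\cap J|/(3^d|A|)\geq c$. Summing over the leaves,
\begin{equation}\label{eq:trace}
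\tr(\Pi P_T^J)\geq cK_+/\ell.
\end{equation}

We now bound $\langle\Pi\xi,\Delta\rangle_J$. The Gaussian vector $\Pi\xi$ has covariance at most the identity. Its coordinates have variance at most $2V/b$, because the tiles are balanced. Hence, except with probability $Ce^{-x}$:
\begin{itemize}
\item $\|\Pi\xi\|_\infty\leq C\sqrt{\ell/b}$;
\item for every slice $S$, the projection of $\Pi\xi$ on the span of $\mathbf 1_{S\cap J}$ and $\theta^*\mathbf 1_{S\cap J}$ has norm at most $C\sqrt\ell$.
\end{itemize}
For a leaf $A$ and $s\geq0$, the set $A_s=\{i\in A:|\Delta_i|>s\}$ is a union of two slices. If $|A_s|\geq2\ell$, the larger slice is balanced, so $|A_s|\leq4V|A_s\cap I|$. Let $s_A$ be the least $s\geq0$ with $|A_s|<2\ell$. Then $S_A=A\setminus A_{s_A}$ is a slice, and
$$\|\Delta\|_{S_A}^2\leq\int_0^{s_A}2s|A_s|\,ds\leq4V\|\Delta\|_{A\cap I}^2.$$
At most $2\ell K$ points lie outside the slices $S_A$. Use the second bound above on each $S_A$ and the first bound on the remaining points. By Cauchy--Schwarz,
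$$\langle\Pi\xi,\Delta\rangle_J\leq C\sqrt{\ell KE}+C\ell\sqrt{KH/b}.$$
With \eqref{eq:stein}, \eqref{eq:trace} and $\tau=\ell^{-5}$, this gives
$$K_+\leq C\ell\big(\sqrt{\ell KE}+\ell^{-4}\sqrt{KH}+\ell^{-5}H+\ell^6\big).$$

\paragraph{Step 4: conclusion} Insert this in \eqref{eq:small} and absorb the factors $\sqrt K$. We get
$$K\leq C\ell^{60}(E+1)+C\ell^{-2}H.$$
Take a union bound over $v$ and $\lambda\in\Lambda$, and average over $v$. By \eqref{eq:chain} and $\kappa\leq C\ell$, we have $\sum_vH_v\leq C(\Ec(\lambda)+\ell\Kb(\lambda))$. Therefore
$$\Kb(\lambda)\leq C\ell^{60}(\Ec(\lambda)+1)+C\Kb(\lambda)/\ell.$$
For $C_0$ large enough, the last term is at most $\Kb(\lambda)/2$.\qed

\subsection{Proof of Proposition \ref{pr:loss}}

Fix $v$ and write $J$, $T$, $K$, $\Delta$ and $H$ as above. Let $T_0$ attain $\Rc(\lambda)$. Compare the minimizer of \eqref{eq:fold} with $(T_0,P_{T_0}\theta^*)$. Lemma \ref{le:noise}(a) gives
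$$\tfrac12H+p\lambda K\leq\tfrac32\|\theta^*-P_{T_0}\theta^*\|^2+\lambda|T_0|+16\kappa(K+|T_0|)+32x.$$
Since $p\lambda-16\kappa\geq\lambda/4$, it follows that $H+\lambda K\leq C(\Rc(\lambda)+x)$.

It remains to pass from $J$ to $\Lat$. Order the points of a box $A$ by increasing $\theta_i^*$. Let $\zeta_A^-$ be the maximum of $|S|-4|S\cap J|$ over the initial segments $S$, including the empty one. Define $\zeta_A^+$ in the same way with final segments.

As $S$ grows, $\exp(|S|/4-|S\cap J|)$ is a supermartingale, because $e^{1/4}(1-p+p/e)\leq1$. The maximal inequality gives $\Pb(\zeta_A^\pm\geq4z)\leq e^{-z}$, and hence $\E e^{\zeta_A^\pm/8}\leq2$. By independence over leaves and \eqref{eq:kraft}, except with probability $2e^{-x}$, all trees satisfy
$$\sum_{A\in T}(\zeta_A^-+\zeta_A^+)\leq C(\kappa|T|+x).$$

On a leaf $A$, the set $\{i:\Delta_i^2>s\}$ is the disjoint union of an initial and a final segment. Outside the event in \eqref{eq:M}, we have $\|\Delta\|_\infty\leq2M$. Integrating over $s\in[0,4M^2]$ gives
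$$\|\Delta\|^2\leq4H+CM^2(\kappa K+x)\leq C(\Rc(\lambda)+M^2x).$$
None of the events used depends on $\lambda$. Sum over $v$ and take $x=\log(C/\delta)$.\qed

\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{cor}}

Take $\eps=0$ for $(i)$ and $(ii)$. After adding a constant to $x$, the events of Lemma \ref{le:noise} and of Propositions \ref{pr:fold} and \ref{pr:gap} hold together with probability at least $1-\delta/2$. In $(ii)$ we apply these results conditionally on $U$. We work on this event, and write $\lambda=\hl$, $\Kb=\Kb(\hl)$ and
$$\varphi(\mu)=\RSS(\hT^\mu)-\|\xi\|^2.$$
Lemma \ref{le:noise}(b) gives $\Ec(\lambda)\leq3\Ec^*+16Vx$. Let $\rho$ be any number at least $C\kappa\Gamma_1(\Ec^*+x)$, with $C$ large. By \eqref{eq:chain} and Proposition \ref{pr:fold},
\begin{equation}\label{eq:rho}
-\rho\leq\TR(\lambda)-\|\xi\|^2\leq\CV(\lambda)-\|\xi\|^2\leq\rho,\qquad\Kb+x\leq\rho.
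\end{equation}
Lemma \ref{le:avg}(a), (b) and \eqref{eq:rho} give, for all $\mu>0$,
\begin{align}
\varphi(\mu)&\leq\rho+\mu(\Kb-|\hT^\mu|),\label{eq:one}\\
0\leq G_\lambda(\hT^\mu)&\leq2\rho-(\lambda-\mu)(\Kb-|\hT^\mu|).\label{eq:two}
\end{align}
Eliminating $\Kb-|\hT^\mu|$, we obtain
\begin{equation}\label{eq:window}
\varphi(\mu)\leq\frac{2\rho}{1-\mu/\lambda}\qquad\text{for all }0<\mu<\lambda.
\end{equation}

\paragraph{Size of the refit} Let $\mu=(1-\eps)\lambda$ and $T=\hT^\mu$. We claim that $|T|\leq C\Gamma_2\rho$. There are three cases.
\begin{itemize}
\item Suppose that $\lambda\leq c_0/2$. Lemma \ref{le:avg}(a), applied to a tree with $N$ leaves, gives $\TR(\lambda)\leq\lambda N$. Then $c_0(N-x)\leq\|\xi\|^2\leq\lambda N+\rho$, so $|T|\leq N\leq C\rho$.
\item Suppose that $c_0/2<\lambda\leq64\kappa$. By \eqref{eq:two}, $G_\lambda(T)\leq2\rho+64\kappa\eps|T|$. Proposition \ref{pr:gap} gives $|T|\leq C\Gamma_2(\rho+\kappa\eps|T|)$. The choice of $\eps_0$ ensures that $C\Gamma_2\kappa\eps\leq1/2$.
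\item Suppose that $\lambda>64\kappa$. Since $\eps_0\leq1/2$, we have $\mu\geq32\kappa$. Lemma \ref{le:noise}(a) gives $\varphi(\mu)\geq-16(\kappa|T|+x)$. With \eqref{eq:one}, $\mu|T|/2\leq\mu\Kb+\rho+16x$, so $|T|\leq C\rho$.
\end{itemize}
This proves the claim. Lemma \ref{le:noise}(a) now yields
\begin{equation}\label{eq:final}
\|\hth^\mu-\theta^*\|^2\leq2\varphi(\mu)+C\kappa\Gamma_2\rho.
\end{equation}
In both settings, $C\kappa^2\Gamma_1\Gamma_2$ is bounded by the stated $\Gamma$.

\paragraph{Parts $(i)$ and $(iii)$} Take $\rho=C\kappa\Gamma_1(\Ec^*+x)$. For $(i)$, use the claim, \eqref{eq:final}, and the bound $\varphi(\lambda)\leq(1+\lambda)\rho$ from \eqref{eq:one}. For $(iii)$, use \eqref{eq:final} and \eqref{eq:window}.

\paragraph{Part $(ii)$} On the event $\Ec^*\leq R$ we may use the deterministic value $\rho=C\kappa\Gamma_1(R+x)$. Let
$$\mu_*=\inf\{\mu>0:\varphi(\mu)>8\rho/\delta\}.$$
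This depends on $y$ only, so it is independent of $U$. If $\varphi(\hl)>8\rho/\delta$, then \eqref{eq:window} implies
$$\mu_*\leq\hl\leq\mu_*/(1-\delta/4).$$
Given $y$, the grid meets this interval with probability at most $-\log_2(1-\delta/4)\leq\delta/2$. If it does not, then $\varphi(\hl)\leq8\rho/\delta$, and \eqref{eq:final} proves $(ii)$.

\paragraph{Corollary \ref{cor}} In both cases the grid contains some $\lambda\in[64\kappa M^2,128\kappa M^2]$. For this value, $\Rc(\lambda)\leq128\,\Rc(\kappa M^2)$. Proposition \ref{pr:loss} bounds $\Ec^*$, and Theorem \ref{th:main} applies.\qed

\subsection{Proof of Theorem \ref{th:ex}}

\paragraph{The signal} Put $m=n/8$ and $w=\lambda_n-(1+1/p)/2$, so that
\begin{equation}\label{eq:between}
w+1<\lambda_n<w+1/p,
\end{equation}
with margins that do not depend on $n$. Cut $\Lat$ into eight vertical bands of width $m$.
\begin{itemize}
\item In the even bands, call each lattice column a {\it stripe}. The signal equals $\pm\sqrt{9w/(8n)}$ on the stripes, with alternating signs.
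\item Cut the odd bands into {\it bricks} of width $m$ and height $8$. The signal equals $\pm\sqrt{5w/(4n)}$ on the bricks. The sign alternates vertically and is the same in all four bands.
\end{itemize}
Stripes and bricks have $n$ points each, and form a dyadic tree $T_f$ with $8m$ leaves. The $m$ dyadic {\it rows} of width $n$ and height $8$ form a dyadic tree $T_c$. We identify trees that have the same leaves.

\paragraph{The noiseless problem} For a dyadic box $A$, let $g(A)=(\sum_A\theta_i^*)^2/|A|$. Let $\nu$ give mass $w/(8n)$ to each point of an even band and $w/(4n)$ to each point of an odd band. Define
$$f(A)=w+\nu(A)-g(A).$$
A direct computation gives the following.
\begin{itemize}
\item If $A$ lies in a stripe or in a brick, $f(A)=w(1-|A|/n)$.
\item If $A$ lies in a row and is at least two bands wide, $f(A)=w(1-|A|/(8n))$.
\item In all other cases the signs cancel, so $g(A)=0$ and $f(A)\geq w(1+|A|/(8n))$.
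\end{itemize}
Thus $g\leq3w$, and $f$ vanishes on stripes, bricks and rows. Since sizes are powers of two, every other dyadic box satisfies
\begin{equation}\label{eq:def}
f(A)\geq\frac w{10}\Big(1+\frac{|A|}n\Big).
\end{equation}
The same formulas show that $f'(A)=f(A)+\frac w2(|A|/n-1)$ vanishes on stripes and bricks. On every other dyadic box, including the rows, $f'$ satisfies \eqref{eq:def}.

\paragraph{Reduction to two trees} All statements below hold with probability tending to one. For $S\in\{\Lat,J_1,\dots,J_V\}$, let $p_S=1$ if $S=\Lat$ and $p_S=p$ otherwise. Up to a term that does not depend on $T$, the criterion on $S$ is $\sum_{A\in T}(\lambda-g_S(A))$, where
$$g_S(A)=\frac{(\sum_{A\cap S}y_i)^2}{p_S|A\cap S|}\qquad(0/0=0).$$
We have $g_S(A)=g(A)+o(w)$ uniformly in $A$ and $S$. Indeed, if $|A|<\sqrt w$, both terms are $O(\sqrt w+\log n)$. If $|A|\geq\sqrt w$, Hoeffding's inequality and Gaussian tail bounds give $\sqrt{g_S(A)}=(1+o(1))\sqrt{g(A)}+O(\sqrt{\log n})$.

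At $\lambda_n$, the criterion is therefore $\sum_{A\in T}(f(A)+o(w))$ plus a constant, where each error term depends only on $A$ and $S$. Let $Q$ be the sum of $1+|A|/n$ over the leaves of $T$ that are not stripes, bricks or rows.
\begin{itemize}
\item If $T$ has no row, counting points gives $|T\triangle T_f|\leq Q$.
\item If $T$ has a row, it has no stripe. Suppose that $r$ rows are missing from $T$. Their $4nr$ points in the even bands lie in leaves counted by $Q$, so $4r\leq Q$. The tree has at most $4r$ bricks. Hence $|T\triangle T_c|\leq5r+Q\leq3Q$.
\end{itemize}
By \eqref{eq:def}, every tree other than $T_f$ and $T_c$ is strictly worse than one of these two.

\paragraph{Comparison of the two trees} Since $f$ vanishes on both, $\sum_{T_f}g-\sum_{T_c}g=7mw$. On their leaves, the noiseless version of $g_S(A)$ equals $g(A)(1+O(\sqrt{\log n/n}))$. The total error is $O(mw\sqrt{\log n/n})=o(m)$.

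Given the folds, the noise adds to $\sum_{A\in T}g_S(A)$ a centered Gaussian variable of variance $O(mw)$, and $1/p_S$ times a chi-square variable with $|T|$ degrees of freedom. Therefore
$$\sum_{T_f}g_S-\sum_{T_c}g_S=7m(w+1/p_S)+o_{\Pb}(m).$$
The penalties differ by $7m\lambda_n$. By \eqref{eq:between}, every fold selects $T_f$, while the full sample selects $T_c$. It follows that
$$\|\hth^{\lambda_n}-\theta^*\|^2\geq\|\theta^*-P_{T_c}\theta^*\|^2=7mw.$$
The leaves of $T_f$ are balanced. The loss on each fold is thus at most a constant times a chi-square variable with $n$ degrees of freedom, so $\Ec^*\leq Cn$.

\paragraph{The other penalties} For $T\neq T_f$, put
$$k=|T|-|T_f|,\qquad\gamma=\sum_Tg_S-\sum_{T_f}g_S,\qquad Q'=\sum_{A\in T\setminus T_f}\Big(1+\frac{|A|}n\Big).$$
The bound on $f'$ and the equality $|T\triangle T_f|=Q'$ give $\gamma\leq wk/2-wQ'/20$.

We also have $\gamma\leq CQ'\log n$. To see this, consider the region where the two trees differ. There, the residual sum of squares of $T_f$ on $S$ is at most the sum of the $\xi_i^2$. On each leaf $A$ of $T$, the residual sum of squares is at least $\|\xi\|_{A\cap S}^2$ minus the squared norm of the projection of $\xi$ on the span of $\mathbf 1_{A\cap S}$ and $\theta^*\mathbf 1_{A\cap S}$. This squared norm is at most $C\log n$ for all boxes.

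Let $C_1\log N\leq\lambda\leq w/2$. If $k\leq0$, then $\gamma<wk/2\leq\lambda k$. If $k>0$, then either $\gamma\leq0$, or $Q'\leq10k$ and $\gamma\leq Ck\log n$. In all cases $\gamma<\lambda k$, so $T_f$ is the unique minimizer.

The criteria are affine in $\lambda$, so every fold selects $T_f$ throughout $[C_1\log N,\lambda_n]$. Hence $\CV$ is constant on this range.

Finally, apply \eqref{eq:window} with $x=n$ and $\rho=Cn$. If some minimizer of $\CV$ were at least $2\lambda_n$, we would have $\varphi(\lambda_n)\leq Cn$. But Lemma \ref{le:noise}(a) gives $\varphi(\lambda_n)\geq7mw/2-Cn$, a contradiction. So $\lambda_n$ is the largest minimizer.\qed

\end{document}
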